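# AN INTEGRAL TEST FOR THE DECONVOLUTION OF MIXED GAMMA DENSITIES ON THE NONNEGATIVE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Z=X+Y$, where $Y\ge0$ has a known law and is independent of $X$. The density $f$ of $X$ is a Gamma mixture with bounded integer shapes and a bounded sum of absolute weights. For rate parameters in a compact subset of $(0,\infty)$ and ordinary smooth noise of order $r$, Mabon (2016) estimates linear functionals of $f$ with quadratic risk $O((\log n)^{2r}/n)$. We determine how large the minimax risk $R_n$ can be when the noise is only assumed nonnegative. Consider the density or the distribution function at a fixed positive point, and let $\omega$ be nondecreasing. Some noise gives $R_n\ge n^{-1}e^{\omega(t_n)}$ for all large $n$ if and only if $\int^\infty\omega(t)^2t^{-3}dt<\infty$. Here $t_n=\sqrt{\log n}$ if the rate parameters are bounded above, and $t_n=\log n$ otherwise. For a compact range of rates, the same test governs the hardest functional in the unit ball of $\mathbb L^2$. Among noises whose characteristic function has a monotone modulus, the test for the two pointwise functionals becomes $\int^\infty\omega(t)t^{-2}dt<\infty$. For ordinary smooth noise satisfying a tail condition, we find the exact order of $R_n$, and its exact constant when the rates may approach $0$ or $\infty$.

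**Keywords.** Deconvolution. Linear functionals. Gamma mixtures. Minimax lower bounds. Logarithmic integral.

**AMS Subject Classification:** Primary 62G07, 62C20; secondary 30C85, 60E10.

## 1. Introduction

A duration is often recorded only after a second duration has been added to it, for instance when a failure is noticed with a delay. This leads to the model

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n.\tag{1}$$

All variables $X_i,Y_i$ are independent and nonnegative. The $X_i$ have an unknown density $f$, the $Y_i$ have a known law $\nu$, and only the $Z_i$ are observed. We wish to estimate a linear functional of $f$.

On the real line, rates of deconvolution are dictated by the decay of the characteristic function of the noise (Fan, 1991). Butucea and Comte (2009) and Pensky (2017) treat linear functionals under polynomial or exponential bounds on this decay. For analytic densities, exact asymptotic risks are due to Golubev and Levit (1996) without noise and to Butucea (2004) with ordinary smooth noise. Belomestny and Goldenshluger (2021) allow the characteristic function to have zeros of a prescribed structure.

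On the half-line, Laguerre projection estimators were developed by Mabon (2016, 2017) and extended to several dimensions by Dussap (2021). They perform particularly well on Gamma mixtures. Proposition 2.3 of Mabon (2016) bounds the risk for $\langle\psi,f\rangle$, $\psi\in\mathbb L^2$, by $C(\log n)^{2r}/n$. It requires rate parameters bounded away from $0$ and $\infty$, and an ordinary smooth noise of order $r$ whose Laplace transform has no zero in the closed right half-plane. No lower bound is given.

We ask how far this almost parametric behaviour extends over all nonnegative noises, and answer with a necessary and sufficient integral test. For example, let $R_n$ be the minimax risk for the distribution function at a positive point over Mabon's class, and let $\beta>0$. There is a noise with

$$\log(nR_n)\asymp\frac{\sqrt{\log n}}{(\log\log n)^{\beta}}$$

if and only if $\beta>1/2$. A noise whose characteristic function has a monotone modulus cannot achieve this for any $\beta\le1$. Our extremal noises instead have narrow, deep holes in their spectrum. We also show that for ordinary smooth noise with a regular tail, the right power of $\log n$ in this problem is $r-1/2$ rather than $2r$.

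Several ideas are borrowed. The test has the form of Beurling's shortness condition for the intervals $[2^k,2^k+\omega(2^k)]$; see Koosis (1988, Chapter VII). Harmonic measure is a standard tool for noisy analytic continuation, and the arcsine function used below also appears in Brown and Grabovsky (2024). Bending the inversion contour into the left half-plane follows Talbot (1979). Our approximation lemma uses the duality familiar from Müntz's theorem; Polyanskiy and Wu (2019) combine duality and complex analysis for other functional estimation problems. To our knowledge, the integral tests and the construction of the extremal noises are new.

Section 2 introduces the classes and the estimator. Section 3 treats arbitrary noise, and Section 4 treats ordinary smooth noise. Proofs are in Section 5, and Appendix A states the classical results they use.

## 2. Statistical model and estimation procedure

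### 2.1. Notations

Functions on $\mathbb R^+$ are extended by zero. We write $\|\cdot\|$ for the $\mathbb L^2$ norm and $\star$ for convolution. A complex number is written $z=\sigma+i\xi$. Set

$$\tilde u(z)=\int_0^\infty e^{-zx}u(x)\,dx,\qquad G(z)=\mathbb E e^{-zY_1},\qquad \chi(\xi)=\log\frac1{|G(i\xi)|}\ge0 .$$

Since $G$ is bounded, analytic and not identically zero for $\sigma>0$, every nonnegative noise satisfies

$$\int_{\mathbb R}\frac{\chi(\xi)}{1+\xi^2}\,d\xi<\infty.\tag{2}$$

Positive constants $c,C$ may change from line to line. They may depend on the class, the functional and the noise, but not on $n$ or $f$.

### 2.2. Mixed Gamma classes and linear functionals

Let $\gamma_{k,\lambda}(x)=\lambda^kx^{k-1}e^{-\lambda x}/(k-1)!$. Fix an integer $p\ge1$, a number $A\ge1$, and $0\le a<b\le\infty$. Let $\mathcal F$ be the convex set of probability densities given by finite or countable sums

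$$f=\sum_i\alpha_i\gamma_{p_i,\lambda_i},\qquad p_i\in\{1,\dots,p\},\quad\lambda_i\in[a,b]\cap(0,\infty),\quad\sum_i|\alpha_i|\le A .$$

We speak of the *compact case* when $0<a<b<\infty$. This is the setting in which the bound of Mabon (2016) holds uniformly.

Fix $x_0>0$ and $j\in\{0,1\}$. Put $\ell_0(f)=\int_0^{x_0}f$ and $\ell_1(f)=f(x_0)$, and define

$$R_n=\inf_{\hat\vartheta}\sup_{f\in\mathcal F}\mathbb E\big(\hat\vartheta-\ell_j(f)\big)^2,\qquad R_n^*=\sup_{\|\psi\|\le1}\inf_{\hat\vartheta}\sup_{f\in\mathcal F}\mathbb E\big(\hat\vartheta-\langle\psi,f\rangle\big)^2 .$$

We consider $R_n^*$ only in the compact case. The relevant frequency scale is

$$t_n=\begin{cases}\sqrt{\log n},&b<\infty,\\ \log n,&b=\infty,\end{cases}\qquad\xi_n(b)=\begin{cases}\sqrt{b\log n/(\pi x_0)},&b<\infty,\\ \log n/(\pi x_0),&b=\infty.\end{cases}\tag{3}$$

### 2.3. Minimum distance estimator

We use a weighted distance between characteristic functions, as in Heathcote (1977). Let

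$$\hat H(z)=\frac1n\sum_{i=1}^ne^{-zZ_i},\qquad\|H\|_*^2=\frac1\pi\int_{\mathbb R}\frac{|H(i\xi)|^2}{1+\xi^2}\,d\xi .$$

Choose $\hat f\in\mathcal F$ that minimizes $u\mapsto\|\hat H-G\tilde u\|_*$ over $\mathcal F$ to within $n^{-1/2}$. Taking the first suitable element of a countable dense subfamily makes this choice measurable.

For a difference $\Delta$ of two elements of $\mathcal F$, write

$$\delta=\|G\tilde\Delta\|_*+n^{-1/2}.\tag{4}$$

For $\Delta=\hat f-f$ we have $\delta\le2\|\hat H-G\tilde f\|_*+2n^{-1/2}$. Since $\mathbb E\|\hat H-G\tilde f\|_*^2\le1/n$, it follows that

$$\mathbb E\,\delta^2\le16/n.\tag{5}$$

The estimator depends on $\mathcal F$ and $\nu$ but has no bandwidth. We do not discuss its computation or adaptation to $\mathcal F$.

## 3. Arbitrary nonnegative noise

### 3.1. Upper bounds on the mean squared error

Let $\mathcal D(L)=\int\mathbb 1_{\{\chi(\xi)>L\}}\,2(1+\xi^2)^{-1}d\xi$, and define the nondecreasing functions

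$$\omega_\nu(t)=\min\{L\ge1:\ t^2\mathcal D(L)\le L\},\qquad\mathcal I(t)=\int_{-t}^t\chi(\xi)\,d\xi.\tag{6}$$

We shall deduce from (2) that

$$\int_1^\infty\frac{\omega_\nu(t)^2}{t^3}\,dt<\infty,\qquad\int_1^\infty\frac{\mathcal I(t)}{t^3}\,dt<\infty.\tag{7}$$

By monotonicity, $\omega_\nu(t)=o(t)$ and $\mathcal I(t)=o(t^2)$.

**Proposition 3.1.** *In the compact case, for every law $\nu$ on $\mathbb R^+$ and all large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\big[\|\hat f-f\|^2+\|\hat f-f\|_\infty^2\big]\le\frac{t_n^C}{n}\,e^{C\omega_\nu(t_n)} .$$

This covers every $\psi\in\mathbb L^2$. For the two pointwise functionals, no compactness is needed.

**Proposition 3.2.** *For all $0\le a<b\le\infty$, every law $\nu$ on $\mathbb R^+$ and all large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\big(\ell_j(\hat f)-\ell_j(f)\big)^2\le\frac{t_n^C}{n}\,e^{C\sqrt{\mathcal I(Ct_n)}} .$$

*If $|G(i\xi)|$ is nonincreasing for $\xi\ge0$, the exponential factor can be replaced by $e^{2\chi(Ct_n)}$.*

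### 3.2. The integral test

**Theorem 3.3.** *Fix $\mathcal F$, $x_0$ and $j$. For a nondecreasing function $\omega:[1,\infty)\to[0,\infty)$, the following are equivalent.*

(i) $\displaystyle\int_1^\infty\omega(t)^2\,t^{-3}\,dt<\infty$.

(ii) *There is a law $\nu$ on $\mathbb R^+$ such that $R_n\ge n^{-1}e^{\omega(t_n)}$ for all large $n$.*

*Under* (i), *the noise can be chosen with a bounded density and a finite mean. In the compact case, the equivalence also holds with $R_n^*$ in place of $R_n$.*

The lower bound uses only finite positive mixtures of exponential densities. Larger shapes and signed weights therefore do not change the test.

**Corollary 3.4.** *Let $\beta>0$. There is a law $\nu$ on $\mathbb R^+$ with $\log(nR_n)\asymp t_n/(\log t_n)^\beta$ if and only if $\beta>1/2$.*

Regular decay of the characteristic function leads to a strictly more restrictive test.

**Theorem 3.5.** *Fix $\mathcal F$, $x_0$, $j$, and let $\omega$ be as in Theorem 3.3. There is a law $\nu$ on $\mathbb R^+$, with $|G(i\xi)|$ nonincreasing for $\xi\ge0$, such that $R_n\ge n^{-1}e^{\omega(t_n)}$ for all large $n$ if and only if*

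$$\int_1^\infty\omega(t)\,t^{-2}\,dt<\infty .$$

The two tests differ for the following reason. Multiplying the risk by $e^{cL}$ only requires $\chi\gtrsim L$ on an interval of length about $L$ near a frequency $T\asymp t_n$. Such a hole contributes about $L^2/T^2$ to the integral (2). A monotone $\chi$ must remain large on all of $[T,2T]$, which contributes about $L/T$. Lemma 5.4 shows that narrow holes can be realized by probability distributions.

## 4. Particular case of ordinary smooth noise

Suppose that $\nu$ has a density $g$, and consider the following assumptions for an integer $r\ge1$.

**(N)** The functions $g,\dots,g^{(r-1)}$ are locally absolutely continuous on $[0,\infty)$, and $g,\dots,g^{(r)}$ are integrable. Moreover $g^{(k)}(0)=0$ for $k<r-1$, and $g^{(r-1)}(0)=B\ne0$.

**(T)** $\int_M^\infty(g^{(r)})^2/g<\infty$ for some $M$, with the convention $0/0=0$.

Both hold for Gamma noise of shape $r$. Assumption (N) is the smoothness condition (C1) of Mabon (2016); her condition (C2) on the zeros of $G$ is not needed. Put $d=r+j-1$ and $h^*=\sup_{f\in\mathcal F}(f\star g)(x_0)$, and let

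$$V_n(b)=\frac{h^*}{\pi(2d+1)B^2}\,\frac{\xi_n(b)^{2d+1}}{n}.$$

**Theorem 4.1.** *Under* (N), *$R_n\le(1+o(1))V_n(b)$. Under* (N) *and* (T), *$R_n\ge(1-o(1))V_n(b-a)$, with the same constant $h^*$. In particular, under* (N) *and* (T), *$R_n\sim V_n(b)$ whenever $a=0$ or $b=\infty$.*

In the compact case the two bounds differ by the factor $(1-a/b)^{d+1/2}$, and we do not identify the exact constant. Under (N) and (T), the exact orders are as follows.

| | $b<\infty$ | $b=\infty$ |
|---|---|---|
| Distribution function at $x_0$ | $(\log n)^{r-1/2}/n$ | $(\log n)^{2r-1}/n$ |
| Density at $x_0$ | $(\log n)^{r+1/2}/n$ | $(\log n)^{2r+1}/n$ |

## 5. Proofs

### 5.1. Proofs of Section 3.1

#### 5.1.1. Proof of (7) and of Proposition 3.1

For $L\ge1$, we have $\omega_\nu(t)>L$ exactly when $t^2\mathcal D(L)>L$. Fubini's theorem gives

$$\int_1^\infty\frac{\omega_\nu(t)^2}{t^3}\,dt\le\frac12+\int_1^\infty2L\,\frac{\mathcal D(L)}{2L}\,dL\le\frac12+\int_{\mathbb R}\frac{2\chi(\xi)}{1+\xi^2}\,d\xi .$$

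The second integral in (7) equals $\frac12\int\chi(\xi)\max(1,|\xi|)^{-2}d\xi$. This proves (7).

Let $\Delta=\hat f-f$, and let $a_k$ be its coefficients in the orthonormal Laguerre basis $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, for which $|\varphi_k|\le\sqrt2$. In the variable $w=(z-1)/(z+1)$,

$$\tilde\Delta=\frac{1-w}{\sqrt2}\sum_{k\ge0}a_kw^k,\qquad\frac\lambda{\lambda+z}=\frac{\lambda(1-w)}{\lambda+1-(\lambda-1)w}.$$

In the compact case, $\sum a_kw^k$ is therefore analytic and uniformly bounded on a disc of radius $1/\rho>1$. Hence $|a_k|\le C\rho^k$.

Take $m=\lceil\log n/|\log\rho|\rceil$ and $P(w)=2^{-1/2}(1-w)\sum_{k<m}a_kw^k$. Then $|P-\tilde\Delta|\le C/n$ on the unit circle, so $\|GP\|_*\le C\delta$.

Arc length on the circle corresponds to $2\,d\xi/(1+\xi^2)$. Let $L=\omega_\nu(\sqrt m)$. The set $\{\chi>L\}$ has length at most $L/m$, and the integral of $|P|^2$ over its complement is at most $Ce^{2L}\delta^2$. By Markov's inequality, $|P|^2\le Cme^{2L}\delta^2$ outside a set of length at most $(L+1)/m$, which tends to zero. The Remez inequality, applied to $|P|^2$, gives

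$$\max_{|w|=1}|P|\le C\sqrt m\,e^{CL}\delta .$$

For $k<m$, $a_k/\sqrt2$ is a partial sum of the coefficients of $P$. Consequently

$$\|\Delta\|+\|\Delta\|_\infty\le C\sum_k|a_k|\le Cm^{5/2}e^{CL}\delta .$$

Definition (6) implies $\omega_\nu(st)\le s^2\omega_\nu(t)$ for $s\ge1$, so $L\le C\omega_\nu(t_n)$. We conclude by (5). □

#### 5.1.2. A stability lemma

Let $U_b$ be the bounded harmonic function on $\{\sigma>0\}\setminus(0,b]$ with boundary values $1$ on the slit and $0$ on the imaginary axis. Explicitly,

$$U_b(z)=\frac2\pi\,\mathrm{Re}\arcsin\frac bz\quad(b<\infty),\qquad U_\infty(z)=\frac2\pi\arctan\frac\sigma{|\xi|}.$$

Expand the arcsine and use $|\mathrm{Re}\,\zeta^{2k+1}|\le(2k+1)|\zeta|^{2k}|\mathrm{Re}\,\zeta|$. With $\xi_n=\xi_n(b)$, this gives

$$\frac{\log n}2\,U_b(z)=\begin{cases}x_0\xi_n^2\,\sigma|z|^{-2}\,(1+O(|z|^{-2})),&b<\infty,\ |z|\to\infty,\\ x_0\xi_n\arctan(\sigma/|\xi|),&b=\infty.\end{cases}$$

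For fixed $\theta>1$, it follows that

$$\tfrac12(\log n)\,U_b(z)\le(1+o(1))\,\sigma x_0/\theta\quad\text{uniformly for }\sigma>0,\ |\xi|\ge\theta\xi_n.\tag{8}$$

For fixed $\theta<1$, and $\sigma=\sigma_n\to\infty$ with $\sigma_n=o(\xi_n)$,

$$\tfrac12(\log n)\,U_b(z)\ge(1-o(1))\,\sigma x_0/\theta\quad\text{uniformly for }|\xi|\le\theta\xi_n.\tag{9}$$

For $\sigma\ne0$, denote the Poisson integral by

$$\mathcal Pu(z)=\frac1\pi\int_{\mathbb R}\frac{|\sigma|\,u(t)}{\sigma^2+(t-\xi)^2}\,dt,\qquad\Lambda=\mathcal P\chi .$$

If $\Delta$ is a difference of two elements of $\mathcal F$, then $\tilde\Delta(z)=\sum\alpha_i(\lambda_i/(\lambda_i+z))^{p_i}$ with $\sum|\alpha_i|\le2A$. This series extends analytically off $[-b,0]$. It is bounded by $2A$ for $\sigma\ge0$, and by $2A(|z|/|\xi|)^p$ for $\xi\ne0$.

**Lemma 5.1.** *Let $\theta>1$. There are $C,\eta>0$ such that, for large $n$ and every such $\Delta$, with $\delta$ given by* (4),

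$$|e^{zx_0}\tilde\Delta(z)|\le C\delta\,(1+|z|)^{p+2}|\sigma|^{-1/2}e^{\Lambda(z)}\times\begin{cases}e^{\sigma x_0},&\sigma>0,\\ e^{-\eta|\sigma|},&\sigma<0,\ |\xi|\ge\theta\xi_n(b).\end{cases}$$

*Proof.* The function $W(\xi)=\log^+(|\tilde\Delta(i\xi)|/\delta)$ is bounded and continuous. Put $q(\xi)=|G\tilde\Delta|^2(i\xi)/(\delta^2(1+\xi^2))$, so that $\int q\le\pi$ and

$$W(\xi)\le\chi(\xi)+\log|1+i\xi|+\tfrac12\log(1+q(\xi)).$$

The Poisson integral of the middle term is $\log\big|1+|\sigma|+i\xi\big|$, and $\mathcal Pq\le1/|\sigma|$. Jensen's inequality gives

$$e^{\mathcal PW(z)}\le(1+|z|)^{3/2}|\sigma|^{-1/2}e^{\Lambda(z)}.$$

For $\sigma>0$, the maximum principle gives $|\tilde\Delta|\le\delta e^{\mathcal PW}$, which proves the first case.

Choose $\epsilon>0$ with $(1-\epsilon)\theta>1$, and let $\Omega=\{\sigma<0:U_b(-z)<1-\epsilon\}$. We claim that $|\tilde\Delta|\le C_\epsilon$ on $\Omega$, for some $C_\epsilon\ge1$.

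If $b=\infty$, this holds because $|\xi|/|z|\ge\sin(\epsilon\pi/2)$ on $\Omega$. If $b<\infty$, write $\zeta=-b/z=\sin(u+iv)$ with $0<u<(1-\epsilon)\pi/2$. Then $\lambda/(\lambda+z)=\zeta/(\zeta-b/\lambda)$ and $|\zeta|\le\cosh v$, while

$$\mathrm{dist}(\zeta,[1,\infty))\ge\max\big(\cos u\,|\sinh v|,\ 1-\sin u\cosh v\big)\ge c_\epsilon\cosh v .$$

This proves the claim.

The function

$$\log\frac{|\tilde\Delta(z)|}\delta-\mathcal PW(z)-\frac{U_b(-z)}{1-\epsilon}\log(C_\epsilon\sqrt n)$$

is subharmonic and bounded above in $\Omega$. Since $\delta\ge n^{-1/2}$, its upper limit is at most $0$ at every boundary point except possibly $0$ and $\infty$. It is therefore nonpositive. Thus, in $\Omega$,

$$|\tilde\Delta(z)|\le C\delta\,(1+|z|)^{p+2}|\sigma|^{-1/2}e^{\Lambda(z)}\,n^{U_b(-z)/(2-2\epsilon)}.$$

The same bound holds at the other points with $\sigma<0$ and $|\xi|\ge1$. Indeed, there $|\tilde\Delta|\le2A|z|^p$ and $\delta\,n^{U_b(-z)/(2-2\epsilon)}\ge1$. Now apply (8). □

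#### 5.1.3. Proof of Proposition 3.2

For $s,T>0$, let $\Gamma(s,T)$ be the polygonal path through $-\infty-iT$, $s-iT$, $s+iT$, $-\infty+iT$. The residue theorem for each Gamma component, followed by dominated convergence, gives

$$\ell_j(\Delta)=\frac1{2\pi i}\int_{\Gamma(s,T)}\Xi(z)\,dz,\qquad\Xi(z)=e^{zx_0}z^{j-1}\tilde\Delta(z).\tag{10}$$

Let $\Delta=\hat f-f$, $T=2\xi_n(b)$, $\chi_1=\chi\mathbb 1_{[-4T,4T]}$ and $I=\mathcal I(4T)=o(T^2)$. For $|\xi|\le2T$,

$$\Lambda(z)\le\mathcal P\chi_1(z)+\epsilon_n|\sigma|,\qquad\epsilon_n=\frac4\pi\int_{|t|>4T}\frac{\chi(t)}{t^2}\,dt\to0 .$$

By the maximal inequality and the evenness of $\chi$, there is $T'\in[T,2T]$ such that, for large $n$,

$$\sup_{\sigma\ne0}\mathcal P\chi_1(\sigma\pm iT')\le4I/T\le\sqrt I .$$

Take $s=1+\sqrt I$. On the vertical part of $\Gamma(s,T')$ we have $\mathcal P\chi_1\le I/(\pi s)\le\sqrt I$ as well.

Apply Lemma 5.1 with $\theta=2$. For $\sigma<0$, the factor $e^{-\eta|\sigma|}$ absorbs $e^{\epsilon_n|\sigma|}$, and $|\sigma|^{-1/2}$ is integrable near $0$. Hence (10) gives $|\ell_j(\Delta)|\le t_n^Ce^{C\sqrt I}\delta$.

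If $\chi$ is nondecreasing on $\mathbb R^+$, use $\Gamma(1,T)$ and $\mathcal P\chi_1\le\chi(4T)$ instead. This gives $|\ell_j(\Delta)|\le t_n^Ce^{\chi(4T)}\delta$. Both assertions follow from (5). □

### 5.2. Proofs of Section 3.2

Fix $a'>0$ with $a\le a'<b$. Write $\xi_n'=\xi_n(b-a')\asymp t_n$ and $\gamma=\gamma_{1,a'}$.

#### 5.2.1. Approximation by exponential mixtures

**Lemma 5.2.** *Fix $\theta\in(0,1)$ and an integer $r\ge1$. Let $L=L(n)$ satisfy $L/\log t_n\to\infty$ and $L/t_n\to0$. Let $\mu_n$ be a complex measure of total variation at most $1$ on $[-\theta\xi_n',\theta\xi_n']$ such that*

$$\phi(x)=e^{-L(x-x_0)^2/2}\int e^{it(x-x_0)}\mu_n(dt)$$

*is real. There is $c>0$ such that, for large $n$, some finite sum $\Delta=\sum\alpha_i\gamma_{1,\lambda_i}$ with $\lambda_i\in[a',b)$ satisfies*

$$\sum\alpha_i=0,\qquad\sum|\alpha_i|\le n^{1/2-c},\qquad|\Delta(x)-\phi^{(r)}(x)|\le e^{-cL}e^{-a'x}\quad(x\ge0).$$

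*Proof.* Choose $\theta'\in(\theta,1)$ and then $\eta\in(0,1/4)$ with $(1-2\eta)x_0/\theta'>x_0+\eta$. Put $N=(1/2-\eta)\log n$.

Consider the Banach space of continuous functions $u$ on $\mathbb R^+$ with $e^{a'x}u(x)\to0$, normed by $\sup e^{a'x}|u(x)|$. The norm of $\phi^{(r)}$ is at most $t_n^C$. Let $\varepsilon$ be its distance to the convex set of finite sums $\sum c_ie^{-\lambda_ix}$ with $\lambda_i\in(a',b)$ and $\sum|c_i|\le e^N$.

By the Hahn–Banach theorem, there is a signed measure $v$ on $\mathbb R^+$ with $\int e^{-a'x}d|v|\le1$ such that

$$\int\phi^{(r)}dv\ge\varepsilon+e^N\sup_{a'<\lambda<b}|\Psi(\lambda)|,\qquad\Psi(z)=\int e^{-zx}dv(x).$$

Thus $|\Psi|\le t_n^Ce^{-N}$ on $(a',b)$, and $|\Psi|\le1$ for $\sigma\ge a'$. The two-constants theorem gives

$$|\Psi(z)|\le t_n^C\exp\big(-NU_{b-a'}(z-a')\big).$$

On the line $\sigma=\eta L$, inequality (9) therefore yields $|\Psi(z)|\le t_n^Ce^{-(x_0+\eta)\sigma}$ for $|\xi|\le\theta'\xi_n'$.

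By Fourier inversion on this line, $\int\phi^{(r)}dv=\frac1{2\pi}\int\Psi(z)\Phi(z)\,d\xi$, where $\Phi(z)=\int_{\mathbb R}\phi^{(r)}(x)e^{zx}dx$. A Gaussian integral gives

$$|\Phi(z)|\le|z|^r\sqrt{2\pi/L}\,\exp\Big(\sigma x_0+\frac{\sigma^2-(|\xi|-\theta\xi_n')_+^2}{2L}\Big).$$

The range $|\xi|\le\theta'\xi_n'$ contributes at most $t_n^Ce^{-\eta^2L/2}$. On the remaining range we use $|\Psi|\le1$ and obtain at most $t_n^C\exp(CL-ct_n^2/L)$. Since $t_n^C=e^{o(L)}$ and $L=o(t_n)$, we get $\varepsilon\le e^{-cL}$.

Choose a sum $u$ in the convex set within $2e^{-cL}$ of $\phi^{(r)}$. Its weights $c_i/\lambda_i$ have absolute sum at most $e^N/a'$. Also $\int_0^\infty u=-\phi^{(r-1)}(0)+O(e^{-cL})$, which is exponentially small in $L$. After decreasing $c$, the function $\Delta=u-(\int_0^\infty u)\gamma$ has all the required properties. □

#### 5.2.2. Reduction to a one-parameter model

Let $f_*\in\mathcal F$ and $\eta\in(0,1/2)$. Put $\underline f=(1-2\eta)f_*+\eta\gamma$ and $\underline h=\underline f\star\nu$. Take a nonzero $\Delta$ from Lemma 5.2, and let $S=\sum|\alpha_i|$. For $|\tau|\le\eta/S$, the density

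$$f_\tau=\underline f+\sum_i\big(\eta|\alpha_i|/S+\tau\alpha_i\big)\gamma_{1,\lambda_i}$$

belongs to $\mathcal F$ and is at least $\underline f$. The Fisher information of $f_\tau\star\nu$ is thus at most $J=\int(\Delta\star\nu)^2/\underline h$. The van Trees inequality gives

$$R_n\ge\frac{\ell_j(\Delta)^2}{n\,(J+Cn^{-2c})}.\tag{11}$$

We also record that, for a function $u$ supported in $\mathbb R^+$,

$$|u(x)|\le\varepsilon e^{-a'x}\ \text{ for all }x\ge0\quad\Longrightarrow\quad|u\star\nu|\le C\varepsilon\,\underline h.\tag{12}$$

**Lemma 5.3.** *Suppose that $\mathbb EY_1<\infty$. Let $L_k/k\to\infty$ and $L_k/2^k\to0$. Suppose that, for some $c_0>0$ and all large $k$,*

$$|G(i\xi)|\le e^{-c_0L_k}\quad\text{whenever }|\xi-2^k|\le c_0L_k .$$

*Define $k(n)$ by $\xi_n'/4<2^{k(n)}\le\xi_n'/2$. Then $R_n\ge n^{-1}\exp(cL_{k(n)})$ for large $n$.*

*Proof.* Write $k=k(n)$ and $L=L_k$. Apply Lemma 5.2 with $r=1$, $\theta=1/2$ and

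$$\phi(x)=e^{-L(x-x_0)^2/2}\cos\big(2^k(x-x_0)-j\pi/2\big).$$

Then $\ell_0(\phi')\to1$ if $j=0$, and $\ell_1(\phi')=2^k$ if $j=1$. Hence $|\ell_j(\Delta)|\ge1/2$ for large $n$.

The Fourier transform of $\phi'$ on $\mathbb R$ has modulus at most $|\xi|\sqrt{2\pi/L}\,\exp(-(|\xi|-2^k)^2/(2L))$. Apply Plancherel's identity, splitting the integral according to whether $\big||\xi|-2^k\big|\le c_0L$. This gives $\|\phi'\star\nu\|\le e^{-cL}$. Since also $\|\Delta-\phi'\|_{\mathbb L^2(\mathbb R)}\le e^{-cL}$, we obtain $\|\Delta\star\nu\|\le e^{-c_1L}$ for some $c_1>0$.

Take $f_*=\gamma$ and $\eta=1/4$, so that $\int x\,\underline h(x)\,dx<\infty$. By (12), $|\Delta\star\nu|\le t_n^C\underline h$. For every $M>0$, the Cauchy–Schwarz and Markov inequalities give

$$J\le t_n^C\int|\Delta\star\nu|\le t_n^C\big(\sqrt M\,e^{-c_1L}+1/M\big).$$

The choice $M=e^{c_1L}$ yields $J\le e^{-cL}$. Since $L=o(\log n)$, the claim follows from (11). □

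#### 5.2.3. Probability distributions with a narrow spectral hole

**Lemma 5.4.** *There are absolute constants $c,C>0$ such that, for every $\epsilon\in(0,1/4]$, some integer-valued variable $N\ge0$ satisfies*

$$c(1+l)^{-3}\le\mathbb P(N=l)\le C(1+l)^{-3}\quad(l\ge0),\qquad|\mathbb Ee^{-iyN}|\le e^{-c/\epsilon}\quad(|y-\pi|\le\epsilon).$$

*Proof.* Put $\rho=1-\epsilon$. For an absolute constant $\kappa\in(0,1)$ to be chosen, let

$$E(w)=\exp\Big(-\kappa\,\frac{1-\rho w}{1+\rho w}\Big),\qquad Q(w)=\sum_{l\ge0}\frac{w^l}{(1+l)^3},\qquad S(w)=(1+w)^6(E(w)-1).$$

On the closed unit disc, the fraction defining $E$ has positive real part. Hence $|E|\le1$ and $|E-1|\le2\kappa/|1+\rho w|$. Differentiation gives $|E^{(k)}|\le C\kappa|1+\rho w|^{-2k}$ for $k=1,2,3$.

Moreover $|1+w|\le|1+\rho w|+\epsilon\le2|1+\rho w|$. Leibniz's rule therefore gives $|S|+|S'''|\le C\kappa$, uniformly in $\epsilon$. By Cauchy's estimates, the $l$-th Taylor coefficient of $S$ is at most $C\kappa(1+l)^{-3}$ in modulus. The same holds for $QS$, because

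$$\sum_{i=0}^l(1+i)^{-3}(1+l-i)^{-3}\le C(1+l)^{-3}.$$

The coefficients of $(1+w)^6Q$ lie between $(1+l)^{-3}$ and $C(1+l)^{-3}$. If $\kappa$ is small enough, the real coefficients of

$$P=(1+w)^6QE=(1+w)^6Q+QS$$

thus lie between $\frac12(1+l)^{-3}$ and $C(1+l)^{-3}$. Let $N$ have generating function $P/P(1)$.

On the unit circle, $|P(w)|/P(1)\le|E(w)|/E(1)$. If $w=e^{-iy}$ with $|y-\pi|\le\epsilon$, then $|1+\rho w|\le2\epsilon$, so

$$|E(w)|=\exp\Big(-\kappa\,\frac{1-\rho^2}{|1+\rho w|^2}\Big)\le e^{-\kappa/(4\epsilon)}.$$

Finally $E(1)\ge e^{-\kappa\epsilon}$, and the ratio is at most $e^{-\kappa/(8\epsilon)}$. □

#### 5.2.4. Proof of Theorem 3.3

Assume (ii). Proposition 3.2, the monotonicity of $\omega$ and $t_{n+1}/t_n\to1$ give

$$\omega(t)\le C\log t+C\sqrt{\mathcal I(Ct)}\quad\text{for large }t.$$

Then (i) follows from (7). For $R_n^*$, Proposition 3.1 gives the same inequality with $\omega_\nu(2t)$ in place of the square root, and we use (7) again.

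Assume (i). Choose $K\ge1$ with $t_n\le K2^{k(n)}$ for large $n$. Monotonicity gives $\sum_k(\omega(K2^k)2^{-k})^2<\infty$. We can therefore choose $s_k\to\infty$ so slowly that

$$\epsilon_k=s_k\,\omega(K2^k)\,2^{-k}+k^{-2}\tag{13}$$

is square summable. Take $k_0$ with $\epsilon_k\le1/4$ for $k\ge k_0$. Put $L_k=\epsilon_k2^k$ and $m_k=\lceil\epsilon_k^22^k\rceil$, and define

$$Y=Y^{(0)}+\sum_{k\ge k_0}\frac\pi{2^k}\sum_{i=1}^{m_k}N_{k,i}.\tag{14}$$

All summands are independent, $Y^{(0)}$ is standard exponential, and $N_{k,i}$ has the law of Lemma 5.4 with $\epsilon=\epsilon_k$.

The variable $Y$ has a bounded density, and $\mathbb EY\le1+C\sum_k(\epsilon_k^2+2^{-k})<\infty$. For $|\xi-2^k|\le L_k/\pi$, the $k$-th block gives

$$|G(i\xi)|\le e^{-cm_k/\epsilon_k}\le e^{-cL_k}.$$

Lemma 5.3 applies and gives $\log(nR_n)\ge c\,s_{k(n)}\,\omega(t_n)$ for large $n$. This proves (ii).

Finally, $R_n^*\ge R_n/x_0$ when $j=0$. Applying the construction to $\omega+|\log x_0|$ proves the assertion for $R_n^*$. □

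#### 5.2.5. Proof of Corollary 3.4

Theorem 3.3 excludes $\beta\le1/2$. For $\beta>1/2$, use (14) with $\epsilon_k=k^{-\beta}$. Lemma 5.3 gives the lower bound.

For the upper bound, put $\chi_k(y)=-\log|\mathbb Ee^{-iyN_{k,1}}|$. By Jensen's formula, the mean of $\chi_k$ over a period is at most $-\log\mathbb P(N_{k,1}=0)\le C$. The moments of order $3/2$ of the $N_{k,1}$ are uniformly bounded. For an independent copy $N'$ of $N_{k,1}$, it follows that

$$1-|\mathbb Ee^{-iyN_{k,1}}|^2=\mathbb E\big[1-\cos\big(y(N_{k,1}-N')\big)\big]\le C|y|^{3/2}.$$

Thus $\chi_k(y)\le C|y|^{3/2}$ for $|y|\le c$. Summing the contributions of the blocks, we get, for large $T$,

$$\mathcal I(T)\le CT\log T+CT\sum_k2^kk^{-2\beta}\min\big(1,(T/2^k)^{3/2}\big)\le\frac{CT^2}{(\log T)^{2\beta}}.$$

Proposition 3.2 completes the proof. □

#### 5.2.6. Proof of Theorem 3.5

If such a noise exists, Proposition 3.2 gives $\omega(t)\le C\log t+2\chi(Ct)$ for large $t$. The integral converges by (2).

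Conversely, if the integral converges, the sequence (13) can be chosen summable. Put $L_k=\epsilon_k2^k$. Let $Y$ be the sum of independent Gamma variables with shapes $L_k$ and rates $2^k$, $k\ge1$. Then $\mathbb EY=\sum\epsilon_k<\infty$, and

$$|G(i\xi)|=\prod_k(1+\xi^24^{-k})^{-L_k/2}.$$

This is nonincreasing for $\xi\ge0$, and it is at most $(5/4)^{-L_k/2}$ for $\xi\ge2^{k-1}$. Lemma 5.3 applies as before. □

### 5.3. Proof of Theorem 4.1

Under (N), $g$ is bounded and uniformly continuous on $[0,\infty)$, and it is positive on some interval $(0,x_1)$. Integration by parts shows that $z^rG(z)\to B$ as $|z|\to\infty$ with $\sigma\ge0$.

#### 5.3.1. Upper bound

Choose $\sigma_0>0$ such that $|z^rG(z)|\ge|B|/2$ for $\sigma\ge0$ and $|z|\ge\sigma_0$. Together with (2), this gives

$$\Lambda(z)\le C\log(2+|z|)\quad\text{for }|\xi|\ge\sigma_0+1.\tag{15}$$

Fix $\epsilon>0$ and an integer $k$ to be chosen. Let $Q$ be the polynomial with $Q(1+\epsilon)=0$, $Q(1+2\epsilon)=1$, and $Q'(t)$ proportional to $(t-1-\epsilon)^k(1+2\epsilon-t)^k$. Let $K$ be the even function equal to $1$ on $[0,1+\epsilon]$, to $1-Q$ on $[1+\epsilon,1+2\epsilon]$, and to $0$ beyond.

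With $\xi_n=\xi_n(b)$ and $z=\sigma_0+i\xi$, define the real function

$$u(x)=\frac1{2\pi}\int e^{z(x_0-x)}\frac{z^{j-1}}{G(z)}K(\xi/\xi_n)\,d\xi$$

and the one-step estimator

$$\hat\vartheta=\ell_j(\hat f)+\frac1n\sum_{i=1}^nu(Z_i)-\langle u,\hat f\star g\rangle .$$

With $\Delta=\hat f-f$, its error is

$$\frac1n\sum_{i=1}^n\big(u(Z_i)-\mathbb Eu(Z_1)\big)+\mathcal R,\qquad\mathcal R=\ell_j(\Delta)-\langle u,\Delta\star g\rangle .$$

*The remainder.* We have $\langle u,\Delta\star g\rangle=\frac1{2\pi}\int K(\xi/\xi_n)\,\Xi(\sigma_0+i\xi)\,d\xi$. Put $z_l=\sigma_0+i(1+l\epsilon)\xi_n$ for $l=1,2$, and $q(z)=Q((z-\sigma_0)/(i\xi_n))$. Use (10) on $\Gamma(\sigma_0,(1+2\epsilon)\xi_n)$. By Cauchy's theorem, the contribution of the upper half-plane to $2\pi i\mathcal R$ is

$$\int_{z_1}^{z_2}q\,\Xi+\int_{z_2}^{z_2-\infty}\Xi=\int_{z_1}^{z_1-\infty}q\,\Xi+\int_{z_2}^{z_2-\infty}(1-q)\,\Xi .$$

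The polynomials $q$ and $1-q$ vanish to order $k+1$ at $z_1$ and $z_2$ respectively. Hence, for $s\ge0$,

$$|q(z_1-s)|+|1-q(z_2-s)|\le C_k\,\xi_n^{-k-1}(1+s)^{2k+1}.$$

The lower half-plane is symmetric. Lemma 5.1 with $\theta=1+\epsilon$ and (15) give $|\mathcal R|\le C_k\,\xi_n^{C-k-1}\delta$, where the exponent $C$ does not depend on $k$. For $k$ large, (5) yields $\mathbb E\mathcal R^2=O(1/n)$ uniformly on $\mathcal F$.

*The variance.* Write $u(x_0+y/\xi_n)=\xi_n^{d+1}e^{-\sigma_0y/\xi_n}v_n(y)$. By Plancherel's identity and dominated convergence, $v_n$ converges in $\mathbb L^2(\mathbb R)$ to a function $v$ with

$$\|v\|^2=\frac1{2\pi B^2}\int t^{2d}K(t)^2dt\le\frac{(1+2\epsilon)^{2d+1}}{\pi(2d+1)B^2}.$$

The densities $h=f\star g$, $f\in\mathcal F$, are bounded by $\|g\|_\infty$ and are equicontinuous at $x_0$. To see the latter, split $\int f(y)|g(x-y)-g(x_0-y)|\,dy$ at $y=x_0/2$. On the first part use the uniform continuity of $g$. On the second use $f\le C$ and the continuity of translations in $\mathbb L^1$. Therefore, uniformly on $\mathcal F$,

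$$\mathbb Eu(Z_1)^2=\xi_n^{2d+1}\int v_n(y)^2\,e^{-2\sigma_0y/\xi_n}\,h(x_0+y/\xi_n)\,dy\le\xi_n^{2d+1}\big(h^*\|v\|^2+o(1)\big).$$

The remainder is negligible since $\xi_n\to\infty$. Minkowski's inequality and $\epsilon\to0$ prove the upper bound.

#### 5.3.2. Lower bound

Fix $\theta\in(0,1)$, and let $\phi_*(y)=c\int_{-\theta}^\theta(-it)^de^{ity}dt$, with $c$ chosen so that $c\int_{-\theta}^\theta|t|^ddt=1$. This function is real and square integrable, and

$$\frac{\phi_*^{(d)}(0)^2}{\|\phi_*\|^2}=\frac{\theta^{2d+1}}{\pi(2d+1)}.$$

Apply Lemma 5.2 with $L=\sqrt{t_n}$ and $\phi(x)=e^{-L(x-x_0)^2/2}\phi_*(\xi_n'(x-x_0))$. Then $\ell_j(\Delta)\sim(\xi_n')^d\phi_*^{(d)}(0)$.

Let $\phi_0$ be $\phi$ multiplied by a fixed smooth cutoff that is supported in $[x_0/2,2x_0]$ and equals $1$ near $x_0$. We still have $|\Delta-\phi_0^{(r)}|\le e^{-cL}e^{-a'x}$ on $\mathbb R^+$. By (12), this difference changes $\sqrt J$ by $O(e^{-cL})$, which is negligible. Next,

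$$\phi_0^{(r)}\star g=B\phi_0+\phi_0\star g_1+\phi_0\star g_2,\qquad g_1=g^{(r)}\mathbb 1_{[0,M]},\quad g_2=g^{(r)}-g_1 .$$

The function $\underline h$ is continuous and positive on $(0,\infty)$, and $\phi_0(x_0+\cdot/\xi_n')\to\phi_*$ in $\mathbb L^2$. Hence

$$\xi_n'\int\phi_0^2/\underline h\longrightarrow\|\phi_*\|^2/\underline h(x_0).$$

By Plancherel's identity and the Riemann–Lebesgue lemma, $\xi_n'\|\phi_0\star g_1\|^2\to0$. This function is supported in $[x_0/2,2x_0+M]$, where $\underline h$ is bounded below.

Finally, the Cauchy–Schwarz inequality gives $(\phi_0\star g_2)^2\le\big((\phi_0^2/\gamma)\star(g_2^2/g)\big)\,(\gamma\star g)$. Therefore

$$\xi_n'\int\frac{(\phi_0\star g_2)^2}{\underline h}\le C\int_M^\infty\frac{(g^{(r)})^2}{g},$$

with $C$ independent of $M$. By (T), the right side tends to $0$ as $M\to\infty$.

Altogether, $\limsup\xi_n'J\le B^2\|\phi_*\|^2/\underline h(x_0)$. Inequality (11) now gives

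$$R_n\ge(1-o(1))\,\frac{(1-2\eta)\,(f_*\star g)(x_0)\,\theta^{2d+1}}{\pi(2d+1)B^2}\,\frac{(\xi_n')^{2d+1}}{n}.$$

Take the supremum over $f_*\in\mathcal F$, and let $\eta\to0$, $\theta\to1$ and $a'\downarrow a$. □

## Appendix A. Classical results

**Logarithmic integral** (Garnett, 1981, Chapter II). If $G\not\equiv0$ is bounded and analytic in the right half-plane, then $\int\big|\log|G(i\xi)|\big|(1+\xi^2)^{-1}d\xi<\infty$.

**Maximal inequality** (Garnett, 1981, Chapter I). If $u\ge0$ is integrable and $s>0$, the set $\{\xi:\sup_{\sigma\ne0}\mathcal Pu(\sigma+i\xi)>s\}$ has measure at most $3\|u\|_1/s$.

**Maximum principle** (Ransford, 1995, Chapters 3 and 4). Let a subharmonic function be bounded above on an open subset of a half-plane. If its upper limit is at most $0$ at all but finitely many boundary points, it is nonpositive. In particular we have the two-constants theorem: if $\Psi$ is analytic for $\sigma>0$, with $|\Psi|\le1$ there and $|\Psi|\le\varepsilon$ on $(0,b)$, then $|\Psi|\le\varepsilon^{U_b}$.

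**Remez inequality** (Borwein and Erdélyi, 1995, Theorem 5.1.2). Let $T$ be a real trigonometric polynomial of degree at most $m$. If $|T|\le1$ on a period outside a set of measure at most $s\le\pi/2$, then $\max|T|\le e^{Cms}$ for an absolute constant $C$.

**Van Trees inequality** (Gill and Levit, 1995). Consider $n$ independent observations from a regular family indexed by $\tau\in[-\tau_0,\tau_0]$, with Fisher information at most $J$. Every estimator of an affine function of $\tau$ with slope $\ell$ has maximal quadratic risk at least $\ell^2/(nJ+\pi^2/\tau_0^2)$.
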